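# A Direct Proof of the Bidual Representation of Expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balbás et al. (2023) represented the expectile risk measure as the value of a linear minimization problem, and characterized optimality through complementary slackness. Their proof rests on the dual representation of expectiles and on infinite-dimensional linear programming. This paper proves the whole theorem from one identity and one explicit pair of feasible points. The assumptions are unchanged: the probability space is arbitrary, the random variable is integrable, and the level lies in $(0,1/2)$. Only the equation defining the expectile and elementary properties of the expectation are used. The dual representation is not assumed, and the same lines prove it.

**Keywords:** expectile; dual and bidual representations; complementary slackness; elementary proof

**JEL Classification:** C02; C61; G32

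## 1. Introduction

Expectiles were introduced in statistics by Newey and Powell (1987). In a suitable range of levels they define risk measures that combine coherence with elicitability (Bellini et al. 2014; Ziegel 2016). Since their definition is implicit, it is useful to express them as values of linear optimization problems.

The dual representation expresses the expectile risk as a maximum over probability densities. It appears in Bellini et al. (2014, Proposition 8), together with a maximizing density, and in Delbaen (2013). Tadese and Drapeau (2020) derive it from the duality theory of optimized certainty equivalents. For finitely many scenarios, Jakobsons (2016) gives linear programming formulations of expectile optimization.

The bidual representation of Balbás et al. (2023, Theorem 5) expresses the same risk as a minimum, for every integrable random variable and every level in $(0,1/2)$. It also links minimizers and maximizers by complementary slackness conditions. Its proof takes the dual representation as given and dualizes it following Anderson and Nash (1987). One must then show that the multipliers are integrable random variables and that there is no duality gap. For both points, the authors refer to methods developed for the conditional value at risk (CVaR) in Balbás et al. (2021).

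The purpose of this paper is to remove all of these steps. We compute the difference between the two objective functions and exhibit feasible points at which it vanishes. This way of certifying optimality is standard in linear programming, and the density we use is that of Bellini et al. (2014). The contribution is the observation that this density, paired with the positive and negative parts of the deviation from the expectile, proves both representations and the slackness conditions at once. The aim is similar to that of Herdegen and Munari (2023), who gave an elementary proof of the dual representation of CVaR.

Section 2 contains the theorem and its complete proof. Section 3 uses it to describe all the solutions to both problems, and Section 4 gives an example. Section 5 compares the proof with earlier approaches.

## 2. Dual and Bidual Representations

### 2.1. Expectiles

Let $(\Omega,\mathcal F,\mathbb P)$ be any probability space, and let $L^1$ be its space of integrable random variables. Relations between random variables are understood almost surely. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

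Fix $y\in L^1$ and $\mu\in(0,1/2)$. The expectile of $y$ at level $\mu$ is the unique real number $x$ such that $\mu\,\mathbb E((y-x)^+)=(1-\mu)\,\mathbb E((y-x)^-)$.¹ The expectile risk is $\mathcal E_\mu(y):=-x$. With the notation

$$k:=\frac{1-\mu}{\mu}>1,\qquad u:=y+\mathcal E_\mu(y),$$

the definition reads

$$\mathbb E(u^+)=k\,\mathbb E(u^-).\tag{1}$$

The dual problem, in the variable $(\xi,z)\in\mathbb R\times L^1$, is

$$\text{Max }\ -\mathbb E(yz)\quad\begin{cases}\mathbb E(z)=1\\ \xi\le z\le k\xi.\end{cases}\tag{2}$$

The bidual problem, in the variable $(\lambda,\lambda_m,\lambda_M)\in\mathbb R\times(L^1)^2$, is

$$\text{Min }\ \lambda\quad\begin{cases}y=\lambda_m-\lambda_M-\lambda\\ \mathbb E(\lambda_m)=k\,\mathbb E(\lambda_M)\\ \lambda_m,\ \lambda_M\ge0.\end{cases}\tag{3}$$

### 2.2. The Representation Theorem

The following statement contains Theorem 5 of Balbás et al. (2023), as well as the dual representation quoted there as Theorem 4.²

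**Theorem 1** (Dual and bidual representations of expectiles)**.** *Let $y\in L^1$ and $\mu\in(0,1/2)$.*

*(a) Problems (2) and (3) are bounded and solvable, and both have the optimal value $\mathcal E_\mu(y)$.*

*(b) A (2)-feasible $(\xi,z)$ and a (3)-feasible $(\lambda,\lambda_m,\lambda_M)$ are both optimal if and only if*

$$\lambda_m(z-\xi)=\lambda_M(k\xi-z)=0.\tag{4}$$

**Proof.** Take any feasible points of (2) and (3). Since $z$ is bounded, all the products below are integrable. The equality constraints give

$$\lambda+\mathbb E(yz)=\mathbb E\big((\lambda_m-\lambda_M)z\big)=\mathbb E\big(\lambda_m(z-\xi)\big)+\mathbb E\big(\lambda_M(k\xi-z)\big),\tag{5}$$

where the first step uses $\mathbb E(z)=1$ and $y+\lambda=\lambda_m-\lambda_M$, and the second uses $\mathbb E(\lambda_m)=k\,\mathbb E(\lambda_M)$. The last two integrands are non-negative. Hence

$$-\mathbb E(yz)\le\lambda,\quad\text{with equality if and only if (4) holds.}\tag{6}$$

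Now let $w:=1$ on $\{u\ge0\}$ and $w:=k$ on $\{u<0\}$, and consider the points

$$\left(\frac1{\mathbb E(w)},\ \frac w{\mathbb E(w)}\right)\qquad\text{and}\qquad\big(\mathcal E_\mu(y),\ u^+,\ u^-\big).\tag{7}$$

The first is (2)-feasible because $1\le w\le k$. The second is (3)-feasible by $u=u^+-u^-$ and (1). They satisfy (4) because $u^+(w-1)=u^-(k-w)=0$. By (6), both have the objective value $\mathcal E_\mu(y)$.

Applying (6) to each point of (7) and an arbitrary feasible point of the other problem, we obtain

$$-\mathbb E(yz)\le\mathcal E_\mu(y)\le\lambda$$

for all feasible points. The points (7) attain these bounds, which proves (a). Consequently, two feasible points are both optimal exactly when $-\mathbb E(yz)=\lambda$, and (6) gives (b). $\square$

**Remark 1.** The coherence and continuity of $\mathcal E_\mu$ were not used, and these known properties follow from the theorem. Indeed, taking expectations in (2) gives $\xi\le1\le k\xi$, so $1/k\le z\le k$. Thus $\mathcal E_\mu$ is the maximum of the linear functionals $y\mapsto-\mathbb E(yz)$ over a fixed set of probability densities bounded by $k$. It is therefore coherent and $k$-Lipschitz on $L^1$.

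## 3. Solutions to the Dual and Bidual Problems

The explicit points (7) also determine both solution sets.

**Corollary 1.** *Let $y\in L^1$ and $\mu\in(0,1/2)$.*

*(a) The only solution to (3) is $(\mathcal E_\mu(y),u^+,u^-)$.*

*(b) A (2)-feasible $(\xi,z)$ solves (2) if and only if $z=\xi$ on $\{u>0\}$ and $z=k\xi$ on $\{u<0\}$. In particular, the solution is unique if $\mathbb P(u=0)=0$.*

**Proof.** (a) Every solution has $\lambda=\mathcal E_\mu(y)$, and so $\lambda_m-\lambda_M=u$. Hence $\lambda_m=u^++h$ and $\lambda_M=u^-+h$, where $h:=\min\{\lambda_m,\lambda_M\}\ge0$. Subtracting (1) from the second constraint of (3) gives $\mathbb E(h)=k\,\mathbb E(h)$. Since $k>1$, it follows that $h=0$.

(b) Apply Theorem 1(b) with the solution $(\mathcal E_\mu(y),u^+,u^-)$. If $\mathbb P(u=0)=0$, the resulting condition says that $z=\xi w$, and $\mathbb E(z)=1$ determines $\xi$. $\square$

## 4. Illustrative Example

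Take three equally likely states, $y=(1,2,5)$ and $\mu=1/4$, so that $k=3$. The variable $u=y-2=(-1,0,3)$ satisfies (1), and therefore $\mathcal E_\mu(y)=-2$. The only solution to (3) is

$$\lambda=-2,\qquad\lambda_m=(0,0,3),\qquad\lambda_M=(1,0,0).$$

By Corollary 1(b), the solutions to (2) are the pairs $(\xi,z)$ with

$$z=(3\xi,\ 3-4\xi,\ \xi),\qquad 3/7\le\xi\le3/5.$$

Each gives $-\mathbb E(yz)=-(3\xi+6-8\xi+5\xi)/3=-2$, and the point in (7) corresponds to $\xi=3/5$. An atom at the expectile can thus produce many maximizers, although it needs no separate treatment in the proof.

## 5. Discussion and Conclusions

### 5.1. Discussion

Table 1 shows what replaces each ingredient of the original proof.

**Table 1.** Ingredients of the two proofs.

| Step | Balbás et al. (2023) | Section 2 |
|---|---|---|
| Value and solvability of (2) | Quoted from Delbaen (2013) | Proved together with those of (3) |
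| Multipliers belong to $L^1$ | Method of Balbás et al. (2021) | They are $u^+$ and $u^-$ |
| Absence of a duality gap | Method of Balbás et al. (2021) | $u^+(w-1)=u^-(k-w)=0$ |
| Optimality conditions | Anderson and Nash (1987) | Identity (5) |

Other known results shorten parts of the original proof. On a finite probability space, the setting of Jakobsons (2016), ordinary linear programming duality relates (2) and (3), but this does not cover a general $y\in L^1$. The value of (3) alone can be deduced from the acceptance-set formula

$$\mathcal E_\mu(y)=\min\big\{\lambda\in\mathbb R:\ \mathbb E((y+\lambda)^+)\ge k\,\mathbb E((y+\lambda)^-)\big\}$$

(Delbaen 2013). Related scalar minimization formulas appear in Han et al. (2026) and Yadav and Mehra (2026). However, the necessity of (4) also requires knowing that (2) has the same value.

A full proof assembled from these results would therefore need the scalar formula, a proof of the dual representation, and a slackness computation such as (5). Section 2 shows that the last of these, applied to the points (7), makes the other two unnecessary.

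### 5.2. Conclusions

For integrable random variables and levels in $(0,1/2)$, the equation defining the expectile says exactly that $(\mathcal E_\mu(y),u^+,u^-)$ is feasible for the bidual problem. A density with at most two values certifies that this point is optimal. Both representations and the slackness conditions follow, with no appeal to separation, compactness, approximation, or a strong duality theorem.

## Notes

1. For completeness, put $g(x):=\mathbb E((y-x)^+)-k\,\mathbb E((y-x)^-)$ with $k=(1-\mu)/\mu$. For each state, $x\mapsto(y-x)^+-k(y-x)^-$ is continuous and piecewise linear with slopes $-1$ and $-k$. Thus $x'-x\le g(x)-g(x')\le k(x'-x)$ whenever $x<x'$. So $g$ is continuous, strictly decreasing, and unbounded above and below, and it has exactly one zero.

2. Problems (2) and (3) and conditions (4) are numbered (9), (10) and (11) in Balbás et al. (2023). The feasibility hypotheses printed in their Theorem 5 refer to their (10) and (2). The variables show that their (9) and (10) are meant.
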